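# A Short Proof of the Oracle Property in Merton's Portfolio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pun and Wong proved that a portfolio estimated by constrained $\ell_1$-minimization asymptotically attains the Merton value for the log, power, and exponential utilities, provided that an explicit error quantity $d_n$ tends to zero in probability. Their setting is a Black–Scholes market with $p$ stocks and $n\ge\log p$ observations, with bounded variances and a maximal Sharpe ratio bounded away from zero. This note gives a short, self-contained proof with the same assumptions, tuning parameter, and rate. One exact identity reduces the probabilistic part to the mean and variance of a univariate normal sample, and one application of Hölder's inequality bounds the utility loss. No bound on the maximal entrywise error of the sample covariance matrix is needed, and the constants are explicit. The proof also covers a bounded number of stocks, as long as the covariance matrix stays nondegenerate.

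**Key words.** Merton's problem, high-dimensional portfolio, oracle property, constrained $\ell_1$-minimization, Dantzig selector

**AMS subject classifications.** 91G10, 91G70, 62H12

## 1. Introduction

Merton's solution [11] of the expected utility maximization problem tells an investor to hold the risky assets in proportion to $\eta=\Sigma^{-1}\beta$, where $\Sigma$ is the covariance matrix and $\beta$ is the vector of excess returns. Neither parameter is observable, so the value of this advice depends on how well $\eta$ can be learned from past prices.

Substituting sample estimates works badly in large markets. Gandy and Veraart [9] and Dubois and Veraart [7] showed that the error in the drifts alone can drive the expected utility to negative infinity as the number of assets grows. Pun and Wong [12] proposed to estimate $\eta$ directly by a linear program, in the spirit of the Dantzig selector [4] and the discriminant rule of Cai and Liu [2]. Their main result, [12, Theorem 4.2], is the oracle property of the resulting linear programming optimal (LPO) portfolio: its out-of-sample value differs from the optimal value by $\mathcal O_{\mathbb P}(d_n)$, in absolute or relative terms, whenever the quantity $d_n$ in (4.4) below tends to zero.

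The proof in [12], which is the only one we know, has two parts. The first shows that $\eta$ satisfies the constraint of the linear program with high probability. The residual is split into three terms. Two are referred to the proof of [2, Lemma 2]. The third, caused by the Itô correction in the drift estimate, is controlled by a bound from [3] on all $p^2$ entries of the sample covariance matrix. The second part is a chain of six estimates that compares the mean and the variance of the LPO portfolio separately with their oracle values.

General results on related estimators do not directly replace the first part. The bounds of Chen, Xu, and Wu [5] require a tuning parameter that grows in proportion to $|\eta|_1$, which can be much larger than the one in [12]. Fan, Weng, and Zhou [8] study a different, penalized estimator under sparsity and eigenvalue conditions.

We shorten both parts. For the first, we observe that in the $i$th coordinate the Itô correction only replaces $\eta$ by $\eta-e_i/2$, where $e_i$ is the $i$th unit vector. Each coordinate of the residual is then exactly a combination of the errors in two sample variances and one sample mean; see (4.3). This removes both imported concentration results, and also the separate treatment of the centering term in the sample covariance matrix. For the second part, we keep the mean and the variance together. They form a perfect square, which Hölder's inequality bounds in one line.

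The tools are standard. Polarization is a familiar way to handle sample covariances, as in Bickel and Levina [1] and Ravikumar et al. [13]. The chi-square estimate is a crude form of the one in Laurent and Massart [10]. The Hölder step is the "slow rate" argument for Dantzig selectors, and the closest version we know is the population-norm bound of Chernozhukov, Newey, and Singh [6]. Our contribution is to combine these tools, through (4.3), into a complete proof that quotes no concentration inequality. We also treat bounded $p$, where the failure probability $\mathcal O(p^{-1})$ obtained in [12] does not tend to zero.

Section 2 expresses the three value functions through one quadratic loss. Section 3 introduces the sample estimates and proves the only tail bound we need. Section 4 proves the oracle property, and section 5 concludes.

## 2. The Merton problem

For a vector or a matrix, $|\cdot|_\infty$ denotes the largest absolute entry. For a vector, $|\cdot|_1$ denotes the $\ell_1$-norm.

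### 2.1. The market

There is a bond with constant interest rate $r_f$, and there are $p$ stocks with prices
$$dS_i(t)=S_i(t)[\mu_i\,dt+\sigma_i\,dW_t],\qquad i=1,\dots,p,$$
where $W$ is a $p$-dimensional standard Brownian motion. Let $\sigma$ be the constant matrix with rows $\sigma_i$, and put $\Sigma=\sigma\sigma'$ and $\beta=\mu-r_f\mathbf 1_p$. A self-financing investor who holds the amounts $u(t)\in\mathbb R^p$ in the stocks has wealth
$$dX(t)=[r_fX(t)+u(t)'\beta]\,dt+u(t)'\sigma\,dW_t .$$

In asymptotic statements the sample size $n$ tends to infinity, and $p$, $\beta$, and $\Sigma$ may vary with $n$. We keep the nondegeneracy assumption [12, (2.3)] in the form
$$\Sigma\succeq\nu_pI\quad\text{for some }\nu_p>0\text{ depending only on }p. \tag{2.1}$$
The numbers $\nu_p$ may tend to zero arbitrarily fast. When $p\to\infty$, we use only that $\Sigma$ is positive definite. Write
$$\|v\|=\sqrt{v'\Sigma v},\qquad \eta=\Sigma^{-1}\beta,\qquad \Theta_p=\beta'\Sigma^{-1}\beta=\|\eta\|^2 .$$

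### 2.2. The optimal portfolios and the utility loss

Fix a horizon $T$, a time $t\le T$, the current wealth $x>0$, and a risk aversion $\gamma>0$. Put $\tau=T-t$. The utilities are $\log x$, $x^{1-\gamma}/(1-\gamma)$ with $\gamma\ne1$, and $-e^{-\gamma x}/\gamma$. To a vector $w\in\mathbb R^p$ we associate the respective strategies
$$u_{log}(s)=X(s)\,w,\qquad u_{pow}(s)=\frac{X(s)}{\gamma}\,w,\qquad u_{exp}(s)=\frac{e^{-r_f(T-s)}}{\gamma}\,w .$$

Under $u_{pow}$, Itô's lemma shows that $\log X(T)$ is normal with mean $\log x+\tau(r_f+\beta'w/\gamma-\|w\|^2/(2\gamma^2))$ and variance $\tau\|w\|^2/\gamma^2$. The case $\gamma=1$ gives $u_{log}$. Under $u_{exp}$, the wealth $X(T)$ is normal with mean $xe^{r_f\tau}+\tau\beta'w/\gamma$ and variance $\tau\|w\|^2/\gamma^2$. With $G(w)=\beta'w-\frac12\|w\|^2$, the expected utilities are therefore
$$
\begin{aligned}
V^w_{log}&=\log x+\tau\,(r_f+G(w)),\\
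V^w_{pow}&=\frac{x^{1-\gamma}}{1-\gamma}\exp\{(1-\gamma)\tau\,(r_f+G(w)/\gamma)\},\\
V^w_{exp}&=-\frac1\gamma\exp\{-\gamma xe^{r_f\tau}-\tau G(w)\}.
\end{aligned}\tag{2.2}
$$

The Merton portfolios correspond to $w=\eta$. Their values $V_{log}$, $V_{pow}$, and $V_{exp}$ are the oracle benchmarks of [12]. (We restore the term $\log x$, which is omitted in [12, (2.6)].) Since $\beta=\Sigma\eta$, completing the square gives
$$L(w):=G(\eta)-G(w)=\tfrac12\|w-\eta\|^2=\tfrac12(w-\eta)'(\Sigma w-\beta). \tag{2.3}$$
Consequently,
$$V^w_{log}=V_{log}-\tau L(w),\qquad V^w_{pow}=V_{pow}\,e^{(\gamma-1)\tau L(w)/\gamma},\qquad V^w_{exp}=V_{exp}\,e^{\tau L(w)} . \tag{2.4}$$
If $w$ is computed from past prices, it is independent of the future increments of $W$. The same formulas then give the out-of-sample values, that is, the expected utilities conditional on the data.

## 3. Estimation errors

### 3.1. The sample estimates

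Let $r^{(1)},\dots,r^{(n)}$ be past log returns over consecutive periods of fixed length $\delta t$, and let $\bar r$ be their average. The estimates used in [12] are
$$\hat\Sigma_n=\frac1{n\,\delta t}\sum_{l=1}^n(r^{(l)}-\bar r)(r^{(l)}-\bar r)',\qquad \hat\beta_n=\frac{\bar r}{\delta t}+\frac12\operatorname{diag}(\hat\Sigma_n)-r_f\mathbf 1_p .$$
In the model, $r^{(l)}=\delta t\,(\mu-\frac12\operatorname{diag}\Sigma)+\sqrt{\delta t}\,\Psi^{(l)}$, where the $\Psi^{(l)}$ are independent $N(0,\Sigma)$ vectors. Let $\bar\Psi$ be their average, and put $\Delta=\hat\Sigma_n-\Sigma$. Then
$$\hat\Sigma_n=\frac1n\sum_{l=1}^n(\Psi^{(l)}-\bar\Psi)(\Psi^{(l)}-\bar\Psi)',\qquad \hat\beta_n-\beta=\frac12\operatorname{diag}\Delta+\frac{\bar\Psi}{\sqrt{\delta t}} . \tag{3.1}$$
We write $q(v)=v'\Delta v$ for the error in the estimated variance of the portfolio $v$, and we set $\rho=\sqrt{(\log p)/n}$.

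**Lemma 3.1.** *Suppose that $\log p\le n$. For every nonrandom $v\in\mathbb R^p$, each of the inequalities*
$$|v'\bar\Psi|\le9\rho\|v\|,\qquad |q(v)|\le9\rho\|v\|^2$$
*fails with probability at most $3p^{-2}$.*

*Proof.* By homogeneity we may assume $\|v\|=1$. The variables $v'\Psi^{(l)}$ then form a standard normal sample, so $v'\bar\Psi\sim N(0,1/n)$ and $n(q(v)+1)\sim\chi^2_{n-1}$. For $|s|\le\frac14$, the power series of the logarithm gives $-\frac12\log(1-2s)\le s+2s^2$. Hence
$$\mathbb E\,e^{sn\,v'\bar\Psi}=e^{ns^2/2}\qquad\text{and}\qquad \mathbb E\,e^{sn\,q(v)}=e^{-sn}(1-2s)^{-(n-1)/2}$$
are both at most $e^{1/4+2ns^2}$. Markov's inequality with $s=\pm\rho/4$ bounds either failure probability by
$$2\exp\left\{\tfrac14+\tfrac18n\rho^2-\tfrac94n\rho^2\right\}=2e^{1/4}p^{-17/8}\le3p^{-2}. \qquad ∎$$

### 3.2. Degeneracy of the plug-in portfolio

The following observation is not needed later, but it explains why $\eta$ should not be estimated by substitution. Suppose that $\Sigma$ is known and is used in place of $\hat\Sigma_n$. Then $\hat\beta_n-\beta=\bar\Psi/\sqrt{\delta t}$, and (2.3) gives
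$$2n\,\delta t\;L(\Sigma^{-1}\hat\beta_n)=n\,\bar\Psi'\Sigma^{-1}\bar\Psi\sim\chi^2_p .$$
If $p/n\to\infty$ and $\Theta_p=o(p/n)$, then $G=\Theta_p/2-L$, evaluated at $\Sigma^{-1}\hat\beta_n$, tends to $-\infty$ in probability. By (2.2), each value tends to the infimum of its utility function. This is [12, Theorem 3.1].

## 4. Constrained $\ell_1$-minimization

The LPO estimator of [12] is
$$\tilde\eta\in\arg\min_{w\in\mathbb R^p}\left\{|w|_1:\ |\hat\Sigma_nw-\hat\beta_n|_\infty\le\lambda_n\right\}. \tag{4.1}$$
We call $w$ *feasible* if it satisfies the constraint. The feasible set is closed, so a minimizer exists whenever this set is nonempty. Any measurable choice of minimizer may be used, and we put $\tilde\eta=0$ if the set is empty. The out-of-sample values $\widetilde{V_{log}}$, $\widetilde{V_{pow}}$, and $\widetilde{V_{exp}}$ of the LPO portfolios are given by (2.2) with $w=\tilde\eta$.

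### 4.1. Oracle properties

We work under the condition imposed in [12]:

**(C1)** $\quad\log p\le n$, $\ \max_i\Sigma_{ii}\le M$, and $\Theta_p\ge K$, where $M,K>0$ are constants.

Define
$$\kappa=1+\sqrt M+\frac12\sqrt{\frac MK},\qquad C_0=\frac{9\kappa^2}{2}+9\sqrt{\frac{M}{K\,\delta t}} .$$

**Lemma 4.1.** *Under* (C1), *with probability at least $1-9/p$,*
$$|\hat\Sigma_n\eta-\hat\beta_n|_\infty\le C_0\sqrt{\Theta_p(\log p)/n}. \tag{4.2}$$

*Proof.* Put $\theta=\|\eta\|=\sqrt{\Theta_p}$ and $v_i^\pm=\eta-\frac12e_i\pm\theta e_i$. By (3.1) and polarization,
$$(\hat\Sigma_n\eta-\hat\beta_n)_i=e_i'\Delta\left(\eta-\tfrac12e_i\right)-\frac{e_i'\bar\Psi}{\sqrt{\delta t}}=\frac{q(v_i^+)-q(v_i^-)}{4\theta}-\frac{e_i'\bar\Psi}{\sqrt{\delta t}} . \tag{4.3}$$
Condition (C1) gives $\|e_i\|\le\sqrt M$ and $\theta\ge\sqrt K$, so $\|v_i^\pm\|\le\theta+(\theta+\frac12)\sqrt M\le\kappa\theta$. Apply Lemma 3.1 to the $3p$ variables $q(v_i^+)$, $q(v_i^-)$, and $e_i'\bar\Psi$. Outside an event of probability at most $9/p$, the absolute value of (4.3) is, for every $i$, at most
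$$\tfrac92\kappa^2\theta\rho+9\rho\sqrt{M/\delta t}\le C_0\,\theta\rho. \qquad ∎$$

The next statement is [12, Theorem 4.2], with an explicit threshold for its sufficiently large constant.

**Theorem 4.2.** *In the market of section 2.1, assume* (C1) *and take $\lambda_n=C\sqrt{\Theta_p(\log p)/n}$ with a constant $C\ge C_0$. Put $a_n=|\hat\Sigma_n-\Sigma|_\infty$, $b_n=|\hat\beta_n-\beta|_\infty$, and*
$$d_n=(\lambda_n+b_n)|\eta|_1+a_n|\eta|_1^2 . \tag{4.4}$$
*If $d_n=o_{\mathbb P}(1)$, then the following hold, with every $\mathcal O_{\mathbb P}(d_n)$ term nonnegative:*

1. $\widetilde{V_{log}}=V_{log}-\mathcal O_{\mathbb P}(d_n)$;
2. $\widetilde{V_{pow}}=V_{pow}\,(1-\mathcal O_{\mathbb P}(d_n))$ *if $0<\gamma<1$, and* $\widetilde{V_{pow}}=V_{pow}\,(1+\mathcal O_{\mathbb P}(d_n))$ *if $\gamma>1$;*
3. $\widetilde{V_{exp}}=V_{exp}\,(1+\mathcal O_{\mathbb P}(d_n))$.

*Proof.* We have $L\ge0$, and $|e^z-1|\le2|z|$ for $|z|\le1$. By (2.4) and $d_n=o_{\mathbb P}(1)$, it therefore suffices to prove $L(\tilde\eta)=\mathcal O_{\mathbb P}(d_n)$.

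Suppose that some feasible vector has $\ell_1$-norm at most $k|\eta|_1$, where $k\ge1$. Then $\tilde\eta$ is feasible and $|\tilde\eta|_1\le k|\eta|_1$. Since
$$\Sigma\tilde\eta-\beta=(\hat\Sigma_n\tilde\eta-\hat\beta_n)+(\hat\beta_n-\beta)-\Delta\tilde\eta,$$
Hölder's inequality in (2.3) gives
$$L(\tilde\eta)\le\tfrac12|\tilde\eta-\eta|_1\,|\Sigma\tilde\eta-\beta|_\infty\le k|\eta|_1\left(\lambda_n+b_n+ka_n|\eta|_1\right)\le k^2d_n . \tag{4.5}$$
By Lemma 4.1, $\eta$ itself is feasible with probability at least $1-9/p$. Taking $k=1$, we obtain
$$\mathbb P\{L(\tilde\eta)>d_n\}\le9/p . \tag{4.6}$$
This proves the theorem when $p\to\infty$.

To allow any other behavior of $p$, we use the plug-in vector as a second feasible point. Put $h_p=\nu_p/(2p)$ and suppose that $d_n\le Kh_p/M$. Since $K\le\eta'\Sigma\eta\le M|\eta|_1^2$, we have
$$a_n+b_n/|\eta|_1\le d_n/|\eta|_1^2\le h_p .$$
By (2.1) and the Cauchy–Schwarz inequality, $v'\Sigma v\ge2h_p|v|_1^2$ for every $v$. Hence
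$$|v|_1\,|\hat\Sigma_nv|_\infty\ge v'\hat\Sigma_nv\ge(2h_p-a_n)|v|_1^2\ge h_p|v|_1^2 .$$
Thus $\hat\Sigma_n$ is invertible, and the feasible vector $w=\hat\Sigma_n^{-1}\hat\beta_n$ satisfies
$$h_p|w-\eta|_1\le|\hat\beta_n-\hat\Sigma_n\eta|_\infty\le b_n+a_n|\eta|_1\le h_p|\eta|_1 .$$
So (4.5) applies with $k=2$. Fix an integer $m\ge1$. Using this bound when $p\le m$ and (4.6) when $p>m$, we get
$$\mathbb P\{L(\tilde\eta)>4d_n\}\le\frac9m+\mathbb P\Big\{d_n>\frac KM\min_{j\le m}h_j\Big\}.$$
Letting $n\to\infty$ and then $m\to\infty$ shows that the left side tends to zero. ∎

Inequality (4.6) does not use $d_n=o_{\mathbb P}(1)$. It holds for all $n$ and $p$ satisfying (C1), provided $C\ge C_0$. For example, $0\le V_{log}-\widetilde{V_{log}}\le(T-t)\,d_n$ with probability at least $1-9/p$. We have not tried to optimize $C_0$.

The proof never needs a tail bound for $a_n$ or $b_n$, because both already appear in the rate. It would not be enough, however, to replace Lemma 4.1 by the trivial bound $|\hat\Sigma_n\eta-\hat\beta_n|_\infty\le a_n|\eta|_1+b_n$, since the ratio $|\eta|_1/\sqrt{\Theta_p}$ is unbounded under (C1). Polarizing with the step $\theta=\sqrt{\Theta_p}$ in (4.3) is what gives the prescribed size of $\lambda_n$.

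The two extensions noted after the theorem in [12] follow as well. First, the sample estimates enter the proof of Theorem 4.2 only through (4.2). The conclusion therefore holds for any estimates of $\Sigma$ and $\beta$ that make $\eta$ feasible with probability $1-\mathcal O(p^{-1})$. Second, condition (C2) of [12] bounds the eigenvalues of $\Sigma$ instead of its diagonal entries, so it implies (C1).

## 5. Conclusion

Under (C1) and $d_n=o_{\mathbb P}(1)$, the oracle property of the LPO portfolio rests on two identities. Formula (2.3) turns the loss for all three utilities into one square, and formula (4.3) turns the feasibility of the true portfolio into a statement about univariate normal samples. The law of the noise vectors $\Psi^{(l)}$ enters the bound on $L(\tilde\eta)$ only through Lemma 3.1, so an extension of that bound to other return distributions would require replacing only that lemma.
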